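\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asu}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A tuning-free persistent adjoint method with optimal time-scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a loss evaluated at the fixed point of a parameterized contraction. Flynn proved gradient convergence of the persistent adjoint method when its step size, inner tolerance, norm and starting point are matched to the constants of the problem. We give a variant that uses none of this information, and we determine its cost. Suppose the contraction coefficient is $1-1/\kappa$ in some norm, the gradient of the objective is $L$-Lipschitz, and the initial gap is $\Delta$. With the remaining constants fixed, the leading term in the number of state and adjoint iterations needed to reach gradient norm $\eps$ is $O(\kappa\log(2+\kappa^3/L)\,L\Delta/\eps^2)$. We prove a matching lower bound, logarithm included, for all randomized methods based on Jacobian--vector products. In particular, the worst-case complexity is of order $\kappa^4\Delta/\eps^2$. For an inverse problem in mass action kinetics, the cost of the same method is nearly linear in $\kappa$.
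\end{abstract}

\section{Introduction}
Many calibration and learning tasks ask for parameters that give a dynamical system a good equilibrium:
\begin{equation}\label{problem}
\min_{w\in W} e(x)\quad\text{subject to}\quad x=f(x,w).
\end{equation}
Here $W$ is a Euclidean space, $X$ is a closed convex subset of another one, and each $f(\cdot,w):X\to X$ is a $\beta$-contraction in a common norm. We write $x^*(w)$ for the fixed point, $E=e\circ x^*$ for the objective, and $\kappa=1/(1-\beta)$.

The persistent adjoint method of Flynn \cite{flynn} estimates $\nabla E$ by iterating a state and an adjoint variable, both of which are retained when $w$ changes. Its main theorem \cite[Theorem 4.4]{flynn} states that $\nabla E(w_n)\to0$. The step size, the inner tolerance and the norm in the stopping rule are computed from $\beta$ and from bounds on the derivatives of $f$ and $e$, and the auxiliary variables must start near equilibrium. The conclusion of \cite{flynn} asks for an algorithm that depends less on these constants, since they may be unavailable or pessimistic.

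They can indeed be pessimistic. The derivative bounds yield a sensitivity constant $\Lambda$ of order $\kappa^3$, defined in \eqref{Lambda}, and the prescribed step size is of order $\kappa^{-3}$. The true Lipschitz constant $L$ of $\nabla E$ may be far smaller. In the chemical example below it is $O(\log 2\kappa)$.

We give a method that is told no constant and no norm on $X$, and that may start anywhere. The gradients at its outputs converge to zero. If $E(w_0)-\inf E\le\Delta$, they have norm at most $\eps$ after
\begin{equation}\label{rate}
O\left(\kappa\log\Big(2+\frac{\Lambda}{L}\Big)\,\frac{L\Delta}{\eps^2}\right)
\end{equation}
iterations of the auxiliary system, plus a term independent of $\eps$. The bound holds simultaneously for every norm in which $f$ contracts. This is our main convergence result, Theorem \ref{main}.

The factor $L\Delta/\eps^2$ is the cost of gradient descent with exact gradients. The other factor in \eqref{rate} is the time-scale, that is, the number of auxiliary iterations spent per gradient step. Theorem \ref{lower} shows that no method, deterministic or randomized, can improve their product. Thus warm starts remove the accuracy $\eps$ from the logarithm, but nothing removes the ratio $\Lambda/L$.

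\subsection{Related work}
Adjoint iterations for fixed points go back to recurrent back-propagation \cite{almeida,pineda}. Interleaving them with parameter updates gives the one-shot methods; see \cite{hamdi} and, for linear inverse problems, \cite{bonazzoli}. For Euclidean contractions with known constants, Grazzi, Pontil and Salzo \cite{grazzi} obtain complexity $O(\eps^{-2}\log(1/\eps))$ without warm starts.

Most other complexity results concern bilevel problems in which $x^*(w)$ minimizes a strongly convex function with condition number $\kappa$. There, tuned warm-started methods need $\tilde O(\kappa^4\eps^{-2})$ operations, with no logarithm in $\eps$ \cite{ji,arbel}. Acceleration gives $\tilde O(\kappa^{7/2}\eps^{-2})$, and Chen, Ji and Zhang \cite{chen} prove a deterministic lower bound $\Omega(\kappa^{5/2}\eps^{-2})$. Our exponent $4$ shows that general contractions are strictly harder than this class.

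With all constants known, \eqref{rate} can be obtained by the usual warm-start argument. Our contributions are to attain it without that knowledge and to show that it is necessary. Among adaptive methods, that of Yang et al.\ \cite{yang} has complexity $O(\eps^{-2}\log^4(1/\eps))$. Shi et al.\ \cite{shi} backtrack on inexact values and obtain $\tilde O(\kappa^4\eps^{-2})$ under a uniform Polyak--{\L}ojasiewicz condition, again with logarithms in $\eps$. Salehi et al.\ \cite{salehi} adapt both the step size and the inner accuracy, using a posteriori bounds that involve the strong convexity constant. All three require the lower level to be a minimization problem.

We borrow several tools. Our estimate of $E$ is the adjoint-corrected value of Pierce and Giles \cite{pierce}, and our acceptance test is of Armijo type \cite{armijo}. The lower bound uses the chain links and radial confinement of Carmon et al.\ \cite{carmon}. Inserting linear chains between nonconvex links is an idea from \cite{li,zhang}, adapted to bilevel problems in \cite{chen}. Haar matrices are used to hide linear structure in \cite{derezinski}, and layer by layer in \cite{saddle}. The ingredients specific to \eqref{problem} are a contracting delay line with large gain, and a system of gates that keeps the nonconvex chain from destroying contraction.

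\subsection{Outline}
Section \ref{sec:dyn} presents a prototype algorithm and bounds its approximation errors. Section \ref{sec:opt} derives its optimization guarantee. Section \ref{sec:adj} specializes it to the adjoint system and proves the main convergence theorem. Section \ref{sec:low} proves the lower bound, and Section \ref{sec:chem} treats mass action kinetics. Vector norms without a subscript are Euclidean.

\section{Dynamic approximation with checks}\label{sec:dyn}
Let $E:W\to\R$ be differentiable. We are given an auxiliary system $T:Z\times W\to Z$, a gradient estimate $g:Z\times W\to W$ and a value estimate $v:Z\times W\to\R$. An \emph{evaluation} computes all three at one pair $(z,w)$. We write $T^k(z,w)$ for the result of applying $T(\cdot,w)$ to $z$ a total of $k$ times.

\begin{asu}\label{abs}
There are constants $\kappa\ge1$ and $\Lambda>0$ and a function $d:Z\times W\to[0,\infty)$ such that, with $\rho=1-1/(2\kappa)$, for all $z,w,w'$:
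\begin{enumerate}
\item $d(T(z,w),w)\le\rho\, d(z,w)$;
\item $d(z,w')\le d(z,w)+\|w'-w\|$;
\item $\|g(z,w)-\nabla E(w)\|\le\Lambda d(z,w)$ and $|v(z,w)-E(w)|\le\Lambda d(z,w)^2$.
\end{enumerate}
\end{asu}

Algorithm \ref{alg} has no access to $d$, $\kappa$ or $\Lambda$. It maintains a gradient level $\sigma$, a curvature estimate $M$ and a time-scale $m$. Each round starts from an \emph{anchor} $(\bar z,\bar w)$ and takes steps of length $r=\sigma/M$, each followed by $m$ auxiliary iterations.

A step can be rejected because it is too long or because $m$ is too small. To tell these causes apart, the round ends with a longer run of the auxiliary system. A pair $(z,w)$ \emph{passes the check} if $\tilde z=T^\ell(z,w)$ satisfies
\[
\|g(z,w)-g(\tilde z,w)\|\le\sigma/32,\qquad |v(z,w)-v(\tilde z,w)|\le\sigma r/32 .
\]

\begin{algorithm}[ht]
\caption{Prototype algorithm with checked time-scaling}\label{alg}
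\begin{algorithmic}[1]
\State \textbf{input:} $T,g,v$, a pair $(z_0,w_0)$, a power of two $\ell\ge1$, an integer $b\ge1$
\State $\sigma\gets2^{b+3}$, $M\gets2^{-b}$, $m\gets1$, $\hat w\gets w_0$, $(\bar z,\bar w)\gets(T^\ell(z_0,w_0),w_0)$
\For{$16b$ rounds}
 \State $r\gets\sigma/M$, $(z,w)\gets(\bar z,\bar w)$, status $\gets$ \emph{full}
 \For{$i=1,\dots,\ell/m$}
  \State \textbf{if} $\|g(z,w)\|\le\sigma$ \textbf{then} status $\gets$ \emph{small} and \textbf{break}
  \State $w'\gets w-r\,g(z,w)/\|g(z,w)\|$, \ $z'\gets T^m(z,w')$
  \State \textbf{if} $v(z',w')>v(z,w)-\sigma r/2$ \textbf{then} status $\gets$ \emph{rejected} and \textbf{break}
  \State $(z,w)\gets(z',w')$
 \EndFor
 \State check $(z,w)$; if the status is \emph{rejected}, also check $(z',w')$
 \If{a check fails}
  \State $m\gets\min\{2m,\ell\}$
 \Else
  \State $(\bar z,\bar w)\gets(T^\ell(z,w),w)$
  \State \textbf{if} the status is \emph{small} \textbf{then} $\hat w\gets w$, $\sigma\gets\sigma/2$
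  \State \textbf{if} the status is \emph{rejected} \textbf{then} $M\gets2M$, $m\gets\max\{m/2,1\}$
 \EndIf
\EndFor
\State \textbf{output:} $\hat w$
\end{algorithmic}
\end{algorithm}

A round uses at most $2\ell+1$ evaluations for its steps and $2\ell+2$ for its checks. The whole algorithm therefore uses at most $113b\ell$ evaluations. The inputs $\ell$ and $b$ will later follow a schedule that does not depend on the problem.

\begin{thm}\label{track}
Let Assumption \ref{abs} hold and put $\tau(M)=2\kappa\log(2+128\Lambda/M)$. Suppose that $\Lambda\le2^b$, $d(z_0,w_0)\le2^b$ and $16\kappa b\le\ell\le2^b$. Then in every round:
\begin{enumerate}
\item The anchor at the start of the round, and every pair that passes the check, satisfy
\begin{equation}\label{acc}
\|g(z,w)-\nabla E(w)\|\le\sigma/16,\qquad |v(z,w)-E(w)|\le\sigma r/16 .
\end{equation}
\item We have $\tau(M)\le\ell$, and a check can fail only if $m<\tau(M)$.
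\end{enumerate}
\end{thm}

\begin{proof}
Put $\eta=M/(M+64\Lambda)$ and $\delta=\eta r=\sigma/(M+64\Lambda)$. Since $\delta\le r$,
\begin{equation}\label{fine}
d(z,w)\le\delta\quad\Longrightarrow\quad \|g-\nabla E\|\le\sigma/64\ \text{ and }\ |v-E|\le\sigma r/64 .
\end{equation}
We always have $M\ge2^{-b}$, so $1/\eta\le65\cdot2^{2b}$. Also $\kappa\le2^b$. Hence
\begin{equation}\label{long}
\rho^{\ell}\le \exp(-8b)\le\frac{1}{260\cdot2^{3b}}\le\frac{\eta}{4\kappa},
\end{equation}
and $\tau(M)=2\kappa\log(2/\eta)\le16\kappa b\le\ell$.

We show by induction that each round starts with $d(\bar z,\bar w)\le\delta$. In the first round $\delta\ge8/65$, while \eqref{long} gives $d(\bar z,\bar w)\le1/260$. Within a round,
\begin{equation}\label{step}
d(z',w')\le\rho^m\big(d(z,w)+r\big).
\end{equation}
Since $\rho(2\kappa+1)\le2\kappa$, every pair in the round has $d\le2\kappa r$. By \eqref{long}, every checked pair then satisfies $d(\tilde z,w)\le\delta/2$. Between rounds, either the anchor and $\delta$ are both unchanged, or the anchor becomes such a pair $(\tilde z,w)$ and $\delta$ decreases by a factor of at most two. This completes the induction. Applying \eqref{fine} to the anchor and to $(\tilde z,w)$ proves part 1.

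If $m\ge\tau(M)$, then $\rho^m\le\eta/2$. By \eqref{step}, every pair in the round has $d\le\delta$. Applying \eqref{fine} to both $z$ and $\tilde z$ shows that every check is passed.
\end{proof}

\section{Consequences for optimization}\label{sec:opt}
Suppose now that $\nabla E$ is $L$-Lipschitz and $E(w_0)-\inf E\le\Delta$, where $L,\Delta>0$. Define
\begin{equation}\label{tau}
\tau_*=2\kappa\log(2+32\Lambda/L),\qquad
B=\max\{2,\,L,\,1/L,\,\Delta,\,1/\Delta,\,\Lambda,\,d(z_0,w_0)\}.
\end{equation}
The estimates in the middle of a round are never checked and may be poor. They do no harm, because the accepted decreases of $v$ telescope.

\begin{prop}\label{opt}
Let Assumption \ref{abs} hold. If $B\le2^b$ and $16\kappa b\le\ell\le2^b$, the output of Algorithm \ref{alg} satisfies
\[
\|\nabla E(\hat w)\|^2\le145\,\frac{\tau_*L\Delta}{b\ell}.
\]
\end{prop}

\begin{proof}
Call a round \emph{valid} if its checks are passed. We count the rounds of each kind.

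In a valid rejected round, \eqref{acc} holds at $(z,w)$ and $(z',w')$, and $\|g(z,w)\|>\sigma$. Smoothness of $E$ gives
\[
v(z',w')-v(z,w)\le-\frac{15}{16}\sigma r+\frac L2r^2+\frac18\sigma r
=\Big(\frac{L}{2M}-\frac{13}{16}\Big)\sigma r .
\]
Rejection therefore forces $M<2L$. Initially $M\le L$, so $M\le4L$ throughout, and there are at most $2b+2$ valid rejected rounds.

By Theorem \ref{track}, an invalid round has $m<\ell$ and so doubles $m$. Only valid rejected rounds can halve $m$, and $m\le2^b$. Hence there are at most $3b+2$ invalid rounds.

Next we claim that, throughout the run,
\begin{equation}\label{prod}
mM\le8L\tau_* .
\end{equation}
This holds whenever $m=1$, since $\tau_*\ge1$. A valid rejected round either preserves $mM$ or leaves $m=1$. After an invalid round, $mM\le2M\tau(M)\le8L\tau(4L)=8L\tau_*$, because $M\tau(M)$ is increasing in $M$. This proves \eqref{prod}.

If a valid round accepts $i\ge1$ steps, then \eqref{acc} at its two ends gives
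\[
E(w)\le E(\bar w)-i\sigma r/2+\sigma r/8\le E(\bar w)-i\sigma r/4 .
\]
If it accepts none, then $w=\bar w$. Thus $E(\bar w)$ never increases. Define $\sigma_*>0$ by $\sigma_*^2=32\tau_*L\Delta/(b\ell)$. By \eqref{prod}, a valid full round with $\sigma\ge\sigma_*$ decreases $E(\bar w)$ by at least $\ell\sigma^2/(4mM)\ge\Delta/b$. There are at most $b$ such rounds.

The bounds $1\le\tau_*\le\ell$ and $b,\ell,B\le2^b$ give $2^{2-2b}\le\sigma_*<2^{b+3}$. So at most $3b+2$ valid small rounds have $\sigma\ge\sigma_*$.

Altogether, at most $9b+6<16b$ rounds start with $\sigma\ge\sigma_*$, and the final value of $\sigma$ is below $\sigma_*$. The last round that halved $\sigma$ therefore had $\sigma<2\sigma_*$. That round set $\hat w$, and \eqref{acc} gives $\|\nabla E(\hat w)\|\le\frac{17}{8}\sigma_*$.
\end{proof}

\section{Tuning-free persistent adjoint method}\label{sec:adj}
We return to problem \eqref{problem}. Let $\|\cdot\|_X$ be a norm on the space containing $X$, and let $\|\cdot\|_*$ be its dual. Partial Jacobians are written $f_x,f_w$ and carry the induced operator norms.

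\begin{asu}\label{smooth}
The maps $f:X\times W\to X$ and $e:X\to\R$ are continuously differentiable on neighborhoods of their domains, and $E$ is bounded below. There are $\beta<1$ and positive constants such that, everywhere on these domains,
\begin{gather*}
\|f_x\|\le\beta,\qquad \|f_w\|\le L_w,\qquad \|\nabla e\|_*\le L_e,\\
\|f_x(x,w)-f_x(x',w')\|\le L_{xx}\|x-x'\|_X+L_{xw}\|w-w'\|,\\
\|f_w(x,w)-f_w(x',w')\|\le L_{xw}\|x-x'\|_X+L_{ww}\|w-w'\|,\\
\|\nabla e(x)-\nabla e(x')\|_*\le L_{ee}\|x-x'\|_X .
\end{gather*}
\end{asu}

These are the derivative bounds of \cite[Assumption 4.2]{flynn}, together with the lower bound on $E$ required in \cite[Proposition 3.3]{flynn}. Let $z=(x,y)$, where $x\in X$ and $y$ is any vector of the same dimension, and define
\begin{equation}\label{maps}
\begin{aligned}
T(z,w)&=\big(f(x,w),\ f_x(x,w)^{\top}y+\nabla e(x)\big),\\
g(z,w)&=f_w(x,w)^{\top}y,\\
v(z,w)&=e(x)+\langle y,f(x,w)-x\rangle .
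\end{aligned}
\end{equation}
The maps $T$ and $g$ are those of \cite{flynn}. The second term of $v$ makes its error quadratic. Put
\begin{equation}\label{Lambda}
\Lambda=3\kappa^2L_w\big(\kappa L_wL_eL_{xx}+L_wL_{ee}+L_eL_{xw}\big).
\end{equation}

\begin{prop}\label{adj}
Under Assumption \ref{smooth}, the maps \eqref{maps} satisfy Assumption \ref{abs} with $\kappa=1/(1-\beta)$ and this $\Lambda$. Moreover, $\nabla E$ is Lipschitz with constant at most $\Lambda+\kappa L_eL_{ww}$.
\end{prop}

\begin{proof}
Contraction gives
\[
\|x-x^*(w)\|_X\le\kappa\|f(x,w)-x\|_X,\qquad \|x^*(w')-x^*(w)\|_X\le\kappa L_w\|w'-w\|.
\]
Let $y^*=y^*(w)$ solve $y^*=f_x(x^*,w)^\top y^*+\nabla e(x^*)$. Then $\|y^*\|_*\le\kappa L_e$, and the implicit function theorem gives $\nabla E(w)=g((x^*,y^*),w)$. Set
\[
H=\kappa L_eL_{xx}+L_{ee},\qquad H'=\kappa L_eL_{xw},\qquad Y=2\kappa(\kappa L_wH+H'),
\]
so that $\Lambda=\frac32L_wY$. Define
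\[
d(z,w)=\max\Big\{\frac{\|f(x,w)-x\|_X}{L_w},\ \frac{\|y-y^*(w)\|_*}{Y}\Big\}.
\]
With $d=d(z,w)$ we have $\|x-x^*\|_X\le\kappa L_wd$. Subtracting the equation for $y^*$ gives, for all $x,y,w'$,
\begin{equation}\label{adjstep}
\|f_x(x,w')^\top y+\nabla e(x)-y^*\|_*\le\beta\|y-y^*\|_*+H\|x-x^*\|_X+H'\|w'-w\| .
\end{equation}

An application of $T$ multiplies the first entry of $d$ by at most $\beta$. For $w'=w$, the right side of \eqref{adjstep} is at most $(\beta Y+\kappa L_wH)d\le\rho Yd$. This proves part 1 of Assumption \ref{abs}.

Taking $(x,y)=(x^*(w'),y^*(w'))$ in \eqref{adjstep} shows that $y^*(\cdot)$ is $(Y/2)$-Lipschitz. Together with $\|f_w\|\le L_w$, this proves part 2.

For part 3, we first have
\[
\|g(z,w)-\nabla E(w)\|\le L_w\|y-y^*\|_*+H'\|x-x^*\|_X\le\tfrac32L_wYd .
\]
The function $x\mapsto v((x,y^*),w)$ has an $H$-Lipschitz derivative. At $x^*$ its value is $E(w)$ and its derivative vanishes. Hence
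\[
|v(z,w)-E(w)|\le\tfrac H2\|x-x^*\|_X^2+\|y-y^*\|_*\|f(x,w)-x\|_X\le\tfrac54L_wYd^2 .
\]

Finally, let $z^*=(x^*(w),y^*(w))$. Parts 2 and 3 give $\|g(z^*,w')-\nabla E(w')\|\le\Lambda\|w'-w\|$, while $\|g(z^*,w')-\nabla E(w)\|\le\kappa L_eL_{ww}\|w'-w\|$.
\end{proof}

We can now state the main convergence theorem.

\begin{thm}\label{main}
Let Assumption \ref{smooth} hold in some norm, and let $(z_0,w_0)$ be arbitrary. For $n=1,2,\dots$, let $w_n$ be the output of Algorithm \ref{alg} started at $(z_0,w_0)$ with the maps \eqref{maps}, $\ell=2^n$ and $b=n^2$. Then $\nabla E(w_n)\to0$.

More precisely, let $L>0$ be any Lipschitz constant of $\nabla E$, let $\Delta>0$ bound $E(w_0)-\inf E$, and define $\tau_*$ and $B$ by \eqref{tau}. Let $N_n$ be the total number of evaluations used to compute $w_1,\dots,w_n$. Whenever $n^2\ge\log_2B$ and $2^n\ge16\kappa n^2$,
\[
\|\nabla E(w_n)\|^2\le C\,\frac{\tau_*L\Delta}{N_n},
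\]
where $C$ is an absolute constant. Consequently, after
\begin{equation}\label{total}
O\Big(\kappa\log\Big(2+\frac\Lambda L\Big)\frac{L\Delta}{\eps^2}+\kappa\log^4(2\kappa)+2^{\sqrt{\log_2B}}\log B\Big)
\end{equation}
evaluations, the latest output and all later ones have gradient norm at most $\eps$. The implied constant is absolute.
\end{thm}

\begin{proof}
For the stated $n$, Propositions \ref{opt} and \ref{adj} give $\|\nabla E(w_n)\|^2\le145\tau_*L\Delta/(n^22^n)$. Also $N_n\le\sum_{k\le n}113k^22^k\le226n^22^n$. This proves convergence and the first bound.

The two conditions on $n$ hold for all $n\ge n_0$, where $n_0^22^{n_0}$ is bounded by the last two terms of \eqref{total}. Since $n^22^n$ grows by a factor of at most $8$ at each stage, \eqref{total} follows.
\end{proof}

The sequence $w_n$ does not depend on $\|\cdot\|_X$, so \eqref{total} may be evaluated in the most favorable norm.

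\section{Optimality of the time-scale}\label{sec:low}
A \emph{call} consists of a point $(x,w)$ and vectors $y,\xi,\omega$. It returns
\[
f(x,w),\quad e(x),\quad\nabla e(x),\quad f_x^\top y,\quad f_w^\top y,\quad f_x\xi+f_w\omega .
\]
Thus both adjoint and forward differentiation are allowed, and an evaluation of \eqref{maps} takes one call. A method may choose its calls and its output as arbitrary measurable functions of earlier answers and a random seed.

Let $\mathcal P(\beta,L,\Delta)$ be the following class of problems. The sets $X$ and $W$ are Euclidean spaces of any finite dimension. Assumption \ref{smooth} holds in the Euclidean norm, with coefficient $\beta$ and its other six constants equal to one. The gradient $\nabla E$ is $L$-Lipschitz, $f(0,0)=0$, and $E(0)-\inf E\le\Delta$.

\begin{thm}\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $\beta\in[1/2,1)$, $0<L\le\kappa^3$ and $L\Delta/\eps^2\ge C(1+\kappa\Delta)^3$. For every randomized method that makes at most
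\[
c\,\kappa\Big(1+\log\frac{\kappa^3}{L}\Big)\frac{L\Delta}{\eps^2}
\]
calls, there is a problem in $\mathcal P(\beta,L,\Delta)$ on which its output satisfies $\|\nabla E(\hat w)\|>\eps$ with probability at least $3/4$.
\end{thm}

We build a nonconvex chain with $J\asymp L\Delta/\eps^2$ links. Consecutive links are separated by a linear system that takes $m\asymp\kappa(1+\log(\kappa^3/L))$ calls to cross. Implied constants in this section are absolute.

\subsection{A chain with a small gradient}
The gradient of the chain becomes a row of $f_x$. The chain of \cite{carmon} has gradient as large as $\sqrt J$, which would preserve contraction only for $\Delta=O(1/\kappa)$. We therefore cut the chain into $K$ blocks and use gates to take a convex combination of them.

Fix a smooth nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,1/2]$ and $\theta=1$ on $[1,\infty)$.

\begin{prop}\label{chain}
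There is an absolute constant $C_0$ such that, for integers $K\ge1$, $n\ge K^2$ and $J=nK$, some smooth $P:\R^J\times\R^J\to\R$ has the following properties.
\begin{enumerate}
\item $P(0)=0$, $P\le C_0J$, $\|\nabla P\|\le C_0\sqrt n$ and $\|\nabla^2P\|\le C_0$.
\item Let $P_j(p,q)$ be obtained from $P(p,q)$ by replacing $p_j,\dots,p_J$ and $q_{j+1},\dots,q_J$ by zero. If $|p_i|\le1/2$ for all $i\ge j$, then $P(p,q)=P_j(p,q)$.
\item If $|q_J|<1$, there is an $i$ with $q_i\le n+1$ and $(\partial_{p_i}+\partial_{q_i})P(q,q)\ge1$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $\Phi(t)=4+2\arctan t$ and $\Gamma(s,t)=\theta(s)\Phi(t)-\theta(-s)\Phi(-t)$. Then $|\Gamma|\le8$, its first two derivatives are bounded, and it is nondecreasing in both variables. It vanishes for $|s|\le1/2$, and $\partial_t\Gamma\ge1$ for $|s|\ge1\ge|t|$. With $p_0=1$, define
\[
Q_k=16nk+\sum_{i=(k-1)n+1}^{kn}\Gamma(p_{i-1},q_i),\qquad k=1,\dots,K .
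\]
We have $0\le Q_1\le\dots\le Q_K\le24J$. Different summands use different variables, so $\|\nabla Q_k\|=O(\sqrt n)$ and $\|\nabla^2Q_k\|=O(1)$.

Let $a_0=1$ and $a_k=\theta((p_{kn}-1)/n)$ for $1\le k<K$. Define
\[
\pi_k=a_{k-1}\prod_{i=k}^{K-1}(1-a_i),\qquad
h(t)=\int_0^t\big[\theta(-s)+\theta(s)-\theta(s-n-1)\big]\,ds,
\]
\[
S=\sum_{k=1}^K\pi_kQ_k,\qquad P=S-S(0)+\sum_{k=1}^{K-1}h(p_{kn}).
\]
Here $0\le h'\le1$ and $h\le n+2$. Also $h=0$ on $[-1/2,1/2]$, and $h'=1$ on $(-\infty,-1]\cup[1,n+1]$. Part 2 and the bound $P\le27J$ follow at once.

Suppose gate $k$ is opened with probability $a_k$, independently of the others. Then $\pi_k$ is the probability that $k-1$ is the last open gate. Differentiating in $a_i$ amounts to taking the difference between opening and closing gate $i$. Therefore
\[
\sum_k\pi_k=1,\qquad\sum_k|\partial_{a_i}\pi_k|\le2,\qquad\sum_k|\partial_{a_i}\partial_{a_{i'}}\pi_k|\le4,
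\]
\[
0\le\partial_{a_i}S\le24J\prod_{i'>i}(1-a_{i'}).
\]
In particular, all terms in the chain rule for a first partial derivative of $P$ are nonnegative.

Since $\theta\ge0$, we have $(\theta')^2\le2\theta\sup|\theta''|$, and so $\|\nabla a_i\|^2=O(a_i/n^2)$. The vectors $\nabla a_i$ are orthogonal. It follows that
\[
\Big\|\sum_i(\partial_{a_i}S)\nabla a_i\Big\|^2=O(J^2/n^2)\sum_i\pi_{i+1}=O(K^2)=O(n).
\]
The other terms of $\nabla P$ have norm $O(\sqrt n)+O(\sqrt K)$.

In $\nabla^2P$, the terms involving $\nabla^2Q_k$ or $h''$ have total norm $O(1)$. The mixed terms involving $\nabla a_i$ and $\nabla Q_k$ have total norm $O(K\sqrt n/n)=O(1)$. The remaining terms form a matrix of order $K-1$ with entries $O(J/n^2)$, whose norm is $O(K^2/n)=O(1)$. This proves part 1.

For part 3, suppose first that $q_{kn}\in(-\infty,-1]\cup[1,n+1]$ for some $1\le k<K$. Then $h'(q_{kn})=1$, and $i=kn$ works.

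Otherwise each gate $1\le k<K$ has either $|q_{kn}|<1$ and $a_k=0$, or $q_{kn}>n+1$ and $a_k=1$. Let $k\le K$ be maximal with $a_{k-1}=1$. Then $\pi_k=1$ and, with $q_0=1$, we have $|q_{(k-1)n}|\ge1>|q_{kn}|$. Some $i$ in block $k$ therefore satisfies $|q_{i-1}|\ge1>|q_i|$, and for this index $\partial_{q_i}P\ge1$.
\end{proof}

To control calls at distant points we add a cutoff. Let $U$ range over a Euclidean space, and let $(p,q)$ be its coordinates along $2J$ orthonormal vectors. Put $\chi(t)=1-\theta(t-2)$ and $\psi(t)=\int_0^t\theta(s-1)\,ds$, and define
\begin{equation}\label{Psi}
\Psi(U)=AR\,\psi(\|U\|/R)-\chi(\|U\|/R)\,P(p,q).
\end{equation}
On $\|U\|\le3R$ we have $|P|\le3C_0\sqrt nR$. Hence the second term has gradient norm at most $C_1\sqrt n$ for an absolute $C_1$, whatever $R$ is. Choose $A=(C_1+1)\sqrt n$ and $R=4A(n+1)$. The functions $\chi(\|U\|/R)$ and $\psi(\|U\|/R)$ have gradients $O(1/R)$ and Hessians $O(1/R^2)$. Thus, for an absolute $C_2$,
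\begin{equation}\label{Psibounds}
\Psi(0)=0,\qquad\Psi\ge-C_2J,\qquad\|\nabla\Psi\|\le C_2\sqrt n,\qquad\|\nabla^2\Psi\|\le C_2 .
\end{equation}

\subsection{The contraction}
Set $L'=\exp(-15)L$ and
\begin{gather*}
\gamma=\beta^2,\qquad\nu=\sqrt{1-\gamma^2},\qquad m=\Big\lceil\kappa\Big(1+\frac18\log\frac{\kappa^3}{L}\Big)\Big\rceil\ge2,\\
G=\sqrt{(1-\gamma)L'/2},\qquad\mu=G\nu^2\gamma^{-m},\qquad\lambda=4C_2(1-\gamma)\eps/G,\\
J_*=\frac{(1-\gamma)\Delta}{\lambda^2}=\frac{L'\Delta}{32C_2^2\eps^2},\qquad K=\lceil8\kappa\Delta\rceil,\qquad n=\lfloor J_*/K\rfloor,\qquad J=nK .
\end{gather*}
We take $C$ in Theorem \ref{lower} so large that $J_*\ge4K^3$. Then $n\ge K^2$ and $2\le J_*/2\le J\le J_*$.

Let $D$ be a large integer. For each $j\le J$, choose a unit vector $c_0^j\in\R^D$ and orthogonal $D\times D$ matrices $O_1^j,\dots,O_m^j$, and put $c_i^j=O_i^jc_{i-1}^j$. The parameter is $w=(w^1,\dots,w^J)$ with $w^j\in\R^D$. The state consists of a scalar $s$ and blocks $u_i^j\in\R^D$ for $0\le i\le m$ and $j\le J$. Define
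\[
U=\lambda^{-1}(\gamma^mu_0^j,\ u_m^j)_{j\le J},\qquad
q_j=\lambda^{-1}\langle c_0^j,\gamma^mu_0^j\rangle,\qquad p_j=\lambda^{-1}\langle c_m^j,u_m^j\rangle .
\]
The loss is $e=s$, and $f$ is the map
\begin{equation}\label{hard}
\begin{aligned}
u_0^j&\mapsto\gamma^2u_0^j+\mu w^j,\\
u_1^j&\mapsto\gamma\nu O_1^ju_0^j,\\
u_i^j&\mapsto\gamma O_i^ju_{i-1}^j\qquad(1<i<m),\\
u_m^j&\mapsto\gamma^2u_m^j+\gamma\nu O_m^ju_{m-1}^j,\\
s&\mapsto\gamma s+\lambda^2\Psi(U)/C_2 .
\end{aligned}
\end{equation}
The block $u_0^j$ can amplify $w^j$ by a factor of order $\kappa$. Each later block delays the signal and attenuates it by $\gamma$. A smaller $L$ leaves room for more attenuation and hence for a longer delay, which is the source of the logarithm.

\begin{prop}\label{member}
The problem \eqref{hard} belongs to $\mathcal P(\beta,L,\Delta)$. If $|\langle c_0^J,w^J\rangle|\le\|w^J\|/(8R)$, then $\|\nabla E(w)\|\ge2\eps$.
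\end{prop}

\begin{proof}
We have $1-\gamma\le2/\kappa$, $\nu^2\le4/\kappa$ and $\log(1/\gamma)\le4/\kappa$. Since $\kappa\ge2$, also $8m/\kappa\le12+\log(\kappa^3/L)$. Hence
\[
\|f_w\|^2=\mu^2\le\frac{16L'}{\kappa^3}\exp(8m/\kappa)\le16\exp(-3)<1 .
\]

Because $\gamma^2+\nu^2=1$, we have $\|\gamma u_m+\nu O_mu_{m-1}\|^2\le\|u_m\|^2+\|u_{m-1}\|^2$. Summing squares shows that the part of \eqref{hard} that is linear in the state has norm at most $\gamma$. By \eqref{Psibounds}, the nonlinear term has Hessian norm at most $1$ and gradient norm at most $\lambda\sqrt n$. Moreover,
\[
\lambda^2n\le\frac{(1-\gamma)\Delta}{K}\le\frac1{4\kappa^2}.
\]
Thus $\|f_x\|\le\beta^2+1/(2\kappa)\le\beta$. The remaining derivative bounds and the identity $f(0,0)=0$ are immediate.

At equilibrium, $\gamma^mu_0^j=Gw^j$ and $u_m^j=GO_m^j\cdots O_1^jw^j$. With $V=Gw/\lambda$, this gives
\[
U=(V^j,\ O_m^j\cdots O_1^jV^j)_{j\le J},\qquad\|U\|=\sqrt2\|V\|,\qquad p_j=q_j=\langle c_0^j,V^j\rangle .
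\]
Write $F(V)=\Psi(U)$, so that $E(w)=\lambda^2F(V)/(C_2(1-\gamma))$. By \eqref{Psibounds},
\[
\|\nabla^2E\|\le\frac{2G^2}{1-\gamma}\le L,\qquad E(0)-\inf E\le\frac{\lambda^2J}{1-\gamma}\le\Delta .
\]

Since $\nabla E(w)=4\eps\nabla F(V)$, it remains to show that $\|\nabla F(V)\|\ge1/2$. If $\|U\|\ge2R$, the radial derivative of $\Psi$ is at least $A-C_1\sqrt n\ge1$, and so is that of $F$. If $\|U\|<2R$, then $\chi=1$ near $U$, and the hypothesis gives $|q_J|<1$. Take $i$ from part 3 of Proposition \ref{chain}. The derivative of $F$ in the direction $c_0^i$ of block $i$ is at most
\[
-1+A\psi'(\|U\|/R)\,\frac{2q_i}{\|U\|}\le-1+\frac{2A(n+1)}{R}=-\frac12 ,
\]
where the term containing $\psi'$ is absent when $\|U\|\le R$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
Choose the vectors $c_0^j$ uniformly and the matrices $O_i^j$ from Haar measure, all independently. Consider a method that makes at most $(J-1)m$ calls. Since $(J-1)m\ge J_*m/4$, this covers the budget in the theorem for a suitable $c$. We condition on the seed and, after the output has been chosen, append zero calls until there are $Jm+1$ calls.

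We first let the method run against a modified oracle. For $(j-1)m<t\le jm$, this oracle answers call $t$ with $P_j$ in place of $P$ in \eqref{Psi}. The last call needs no answer. By the definition of $P_j$:
\begin{itemize}
\item the first $(j-1)m$ answers do not involve $c_0^j$;
\item the first $jm$ answers involve $O_i^j$ only through its products with the $(j,i-1)$ blocks of $x$ and $\xi$, and the products of its transpose with the $(j,i)$ blocks of $y$.
\end{itemize}

We use a standard property of a Haar matrix $O$. Suppose finitely many products $Oa$ and $O^\top a'$ are revealed adaptively, and let $\mathcal S$ be the span of the vectors $a$ and $O^\top a'$. Given these observations, the restriction of $O$ to $\mathcal S^\perp$ is a uniformly random isometry onto $(O\mathcal S)^\perp$. This follows by induction on the number of products. Each product that is not already determined reveals the image or preimage of one further unit vector, and invariance of Haar measure leaves the rest uniform.

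Fix $j$, drop it from the notation, and put $t_0=(j-1)m$. Let $\mathcal S_i(t)\subset\R^D$ be the span of the $(j,i)$ blocks of $x$ and $\xi$ in the first $t$ calls. If $i<m$, include also the images under $O_{i+1}^\top$ of the $(j,i+1)$ blocks of $y$ in those calls. All these spaces have dimension at most $k=3(Jm+1)$. Take $D>k$, put $\zeta=\sqrt{k/(D-k)}$, and let $\Pi_i(t)$ be the orthogonal projection onto $\mathcal S_i(t)$. We claim that
\begin{equation}\label{overlap}
\mathbb E\,\|\Pi_i(t_0+i+1)\,c_i\|\le(i+1)\zeta,\qquad0\le i\le m .
\end{equation}

For $i=0$, the space $\mathcal S_0(t_0+1)$ is determined by the first $t_0$ answers and $O_1$. It is therefore independent of $c_0$, and the claim follows.

For $i\ge1$, put $t=t_0+i\le jm$. Condition on all the independent random choices other than $O_i$, and on the products with $O_i$ and $O_i^\top$ in the first $t$ calls. These determine $c_{i-1}$, the first $t+1$ calls, and the spaces $\mathcal S_{i-1}(t)$ and $\mathcal S_i(t+1)$. Write
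\[
c_i=O_i\Pi_{i-1}(t)c_{i-1}+O_i\big(I-\Pi_{i-1}(t)\big)c_{i-1}.
\]
The second summand has norm at most one, and its direction is uniform in a subspace of dimension at least $D-k$. Its projection onto $\mathcal S_i(t+1)$ thus has conditional expected norm at most $\zeta$. The first summand has norm $\|\Pi_{i-1}(t)c_{i-1}\|$. This proves \eqref{overlap} by induction.

The output is independent of $c_0^J$. By this fact, \eqref{overlap} and Markov's inequality, the following hold outside an event of probability at most $8R(J(m+1)+1)\zeta$:
\begin{gather}
|\langle c_m^j,u_m^j\rangle|\le\|u_m^j\|/(8R)\quad\text{for every $j$ and every call $t\le jm$},\label{ev1}\\
|\langle c_0^J,\hat w^J\rangle|\le\|\hat w^J\|/(8R).\label{ev2}
\end{gather}
Choose $D$ so large that this probability is at most $1/4$.

Suppose \eqref{ev1} and \eqref{ev2} hold, and consider a call $t$ with $(j-1)m<t\le jm$. If $\|U\|>3R$, the cutoff vanishes near $U$. Otherwise $|p_i|\le3/8$ for all $i\ge j$, so $P=P_j$ near the queried point. In both cases the modified answer is the true answer.

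By induction on $t$, the run against the true oracle has the same calls and the same output. By \eqref{ev2} and Proposition \ref{member}, this output has gradient norm at least $2\eps$. This happens with probability at least $3/4$ over the instance and the seed, and therefore with probability at least $3/4$ for some fixed instance. \qed

\begin{cor}
Let $\beta\in[1/2,1)$ and $0<L\le\kappa^3$. For all sufficiently small $\eps$, the number of calls needed on $\mathcal P(\beta,L,\Delta)$ to output a point with $\|\nabla E\|\le\eps$ with probability at least $1/2$ is
\[
\Theta\Big(\kappa\Big(1+\log\frac{\kappa^3}{L}\Big)\frac{L\Delta}{\eps^2}\Big).
\]
If no value of $L$ is prescribed, it is $\Theta(\kappa^4\Delta/\eps^2)$. The deterministic method of Theorem \ref{main} attains all of these bounds.
\end{cor}

\begin{proof}
On this class $\Lambda\le9\kappa^3$, and $d(z_0,w_0)\le1$ for $z_0=0$ and $w_0=0$. The last two terms of \eqref{total} are therefore bounded uniformly over the class, and the first term matches Theorem \ref{lower}. If $L$ is not prescribed, Proposition \ref{adj} allows $L=10\kappa^3$ in the upper bound, and we take $L=\kappa^3$ in the lower bound.
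\end{proof}

\section{An application to mass action kinetics}\label{sec:chem}
Consider the heterodimerization model of \cite[Section 5.1]{flynn}, with $n$ simple species, log-concentrations $x_i$ and total concentrations $\exp(a_i)$. Its equilibrium is the fixed point of
\[
f_i(x,w)=a_i-\log\Big(1+\sum_{j\ne i}k_{ij}\exp(x_j)\Big).
\]
As observed in \cite{flynn}, the contraction bound degenerates if the rates are unbounded. We use the rates $k_{ij}=k_{\max}/(1+\exp(-w_{ij}))$, with one parameter for each unordered pair. Put
\[
\kappa=1+(n-1)k_{\max}\max_i\exp(a_i),\qquad X=\prod_i[a_i-\log\kappa,\ a_i],
\]
and let $e(x)=\|x-\tilde x\|^2$ for an observation $\tilde x\in X$.

\begin{prop}
For this problem, the method of Theorem \ref{main} reaches gradient norm $\eps$ within $O(\kappa\log^2(2\kappa)\Delta/\eps^2)$ evaluations, plus a term independent of $\eps$. The implied constant depends only on $n$.
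\end{prop}

\begin{proof}
The map $f(\cdot,w)$ preserves $X$, and the absolute row sums of $f_x$ are at most $1-1/\kappa$. The first two derivatives of $\log k_{ij}$ in $w_{ij}$ are bounded by one. Hence Assumption \ref{smooth} holds in the maximum norm, with $L_e=O(\log2\kappa)$ and the other five constants $O(1)$. Thus $\Lambda=O(\kappa^3\log2\kappa)$.

Let $S$ be the matrix whose columns are the coordinate vectors of $\R^n$ and their pairwise sums. Put $\omega=(0,(\log k_{ij})_{i<j})$ and $\xi=S^\top x^*+\omega$. The fixed-point equation reads $S\exp(\xi)=\exp(a)$, with exponentials taken entrywise. Let $D=\operatorname{diag}(\exp\xi)$ and $\Pi=(SDS^\top)^{-1}SD$. Differentiating twice along a unit-speed line in $W$ gives
\[
(x^*)'=-\Pi\omega',\qquad(x^*)''=-\Pi(\omega''+\xi'\circ\xi'),
\]
where $\circ$ is the entrywise product.

For a fixed matrix $S$ of full row rank, the norm of $(SDS^\top)^{-1}SD$ is bounded uniformly over all positive diagonal $D$ \cite{stewart,todd}. Hence $(x^*)'$ and $(x^*)''$ are $O(1)$, and
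\[
|E''|\le2\|(x^*)'\|^2+2\|x^*-\tilde x\|\,\|(x^*)''\|=O(\log2\kappa).
\]
Now apply Theorem \ref{main} with $L$ a constant multiple of $\log2\kappa$.
\end{proof}

Using the worst-case smoothness bound of Proposition \ref{adj} instead would give $O(\kappa^4\log(2\kappa)\Delta/\eps^2)$. The algorithm obtains the smaller cost without being told about the structure of the network.

\section{Conclusion}
A persistent adjoint method can select its own step size and time-scale, without Lipschitz constants, a contraction norm or a prepared starting point. The resulting cost is optimal up to an absolute factor for small $\eps$, across all levels of smoothness of the objective.

The upper bound still assumes uniform contraction, and the method gives no certificate that a prescribed accuracy has been reached. The lower bound concerns high dimension and Jacobian--vector products, so it does not cover methods that form and factor the full Jacobian. We have not tested the method numerically. It would be useful to extend the analysis to contraction coefficients that approach one along the optimization path, as can happen when reaction rates are unbounded.

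\end{document}
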